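# Every Bounded Linear Program Is a Matrix Equation $AXB=C$, $X\ge 0$, of Nearly Square-Root Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a polytope $\{x: Mx=b,\ 0\le x\le u\}$, where the real matrix $M$ has $N$ nonzero entries, is isomorphic to the set of nonnegative solutions of an equation $AXB=C$ of order $N^{1/2+o(1)}$. If $M$ is an integer matrix whose sparse encoding has $L$ bits, then order $O(\sqrt L)$ suffices, with $B=A^T$ and a sparse totally unimodular $A$ that depends only on $L$. The exponent $1/2$ is optimal, and the second bound is optimal up to a constant for coefficient matrices that depend only on $L$. For this $A$, with polynomially bounded data and inverse-polynomial accuracy, the complexity exponent of the matrix problem is exactly twice that of sparse linear programming. In order $n$, the iteration of Huang and Ma needs $2^{\Theta(n^2)}$ steps in the worst case to halve its error on this problem.

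## 1. Introduction

The subject of this paper is the problem
$$AXB=C,\qquad DXE\ge F, \tag{1}$$
where $X$ is unknown and the inequality is entrywise, and especially its simplest case
$$AXB=C,\qquad X\ge 0. \tag{2}$$
The *order* of (2) is the largest dimension of $A$ and $B$.

The equation alone was solved by Penrose (see [1]). In order $n$ it has up to $n^2$ unknowns, but it splits into two one-sided equations and costs only $O(n^3)$ operations. One would like to keep this advantage when inequalities are added. Iterations that work directly with the coefficient matrices were given for $AX=B$ under an inequality constraint by Peng et al. (see [2]) and Li et al. (see [3]). Huang and Ma (see [4]) gave such an iteration for (1), without a rate of convergence. For the related constraint $AXB\le C$, a cost of $O(n^3)$ is quoted for solvers that exploit the product (see [5]). Behind this work lies a basic question: is (1) really easier than an arbitrary sparse linear program with $n^2$ unknowns?

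Several structured problems are known to encode all linear programs. Itai (see [6]) proved this for two-commodity flows, and Ding et al. (see [7]) made the reduction nearly linear for polynomially bounded data. The closest result is that of De Loera and Onn (see [8]), who showed that every rational polytope is a polytope of $r\times c\times3$ tables with prescribed line sums. Such a polytope can be written as $DXE\ge F$. In these reductions, however, the network or the side of the table is at least as large as the number of variables in the program. The same is true of the trivial choice $B=1$. They therefore leave room for (1) to be about as easy as a linear program with $n$ unknowns.

We show that in the worst case the advantage is lost entirely. Consider
$$P=\{x\in R^d \mid Mx=b,\ 0\le x\le u\}, \tag{3}$$
where $u\ge0$ and $M$ has $N\ge2$ nonzero entries and no zero row or column. For an integer matrix $M$, define the *size*
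$$L=\sum_{M_{ij}\ne0}\Big(\lceil\log_2N\rceil+\lceil\log_2(1+|M_{ij}|)\rceil\Big). \tag{4}$$
Up to a constant factor, this is the number of bits in a list of the nonzero entries and their positions. Following [8], we say that (2) *represents* $P$ if reading $d$ fixed entries of $X$ is a bijection from the solution set of (2) onto $P$. Such a bijection preserves faces and carries linear objectives to linear objectives. Our results are the following.

(i) For real data, $P$ has a representation of order $\sqrt N\exp(O(\sqrt{\log N}))$ (Theorem 10).

(ii) For integer $M$, it has a representation of order $O(\sqrt L)$ in which $B=A^T$ and $A$ depends only on $L$ (Theorem 7). This $A$ is sparse, well conditioned, and totally unimodular. Its one-sided problem is a shortest path problem. At the loss of a logarithm, it can be built from any large expander of bounded degree (Corollary 8).

(iii) The order in (ii) is optimal for a fixed pair $A,B$. The exponent in (i) is optimal, and order $O(\sqrt N)$ would force matrix multiplication to have quadratic subrank (Theorems 13 and 14).

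(iv) For polynomially bounded integer data and inverse-polynomial accuracy, and for $\lambda\ge1$, the problem in (ii) can be solved in time $n^{2\lambda+o(1)}$ if and only if (3) can be solved in time $N^{\lambda+o(1)}$ (Theorem 16). On this problem the iteration of [4] has worst-case halving time $2^{\Theta(n^2)}$, against $O(n^2)$ on the one-sided problem (Theorem 18).

Three ingredients are borrowed. Coefficients are expanded in binary as in [6, 8]. Variables are wired by a Beneš network (see [9, 10]), in the spirit of universal circuits (see [11]). Independent scalar products are extracted from one matrix product by the construction of Behrend, Ruzsa, and Szemerédi (see [12, 13], and compare [14]). Our task is to fit all of this into a single product $AXB$ with very small factors.

We use the following notation. The symbols $A^T$, $A^+$, and $\|A\|$ denote the transpose, the Moore–Penrose inverse, and the Frobenius norm. We write $[A]_+$ for the entrywise positive part, $\otimes$ for the Kronecker product, $\circ$ for the entrywise product, and $\mathbf 1$ for a vector of ones. A *$\delta$-solution* of a system violates each scalar equation and inequality by at most $\delta$. Implied constants are absolute unless stated otherwise.

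Section 2 converts bounds on a matrix product into a problem of the form (2). Section 3 constructs the representations, and Section 4 proves the lower bounds on their order. Section 5 treats complexity and convergence. Section 6 contains concluding remarks.

## 2. Transforming Two-Sided Bounds into an Equation

It is easier to encode a linear program in a system
$$F^-\le DZE\le F^+, \tag{5}$$
because each entry of $DZE$ can be fixed or released separately. We first show that (5) is an instance of (2) of comparable order.

Let $D\in R^{s\times a}$ have $I_a$ as its first $a$ rows. Put
$$\widehat D=\begin{pmatrix}D\\-D\end{pmatrix},\qquad \widetilde D=\begin{pmatrix}\widehat D\\-\widehat D\end{pmatrix}=\begin{pmatrix}I_a\\ \widetilde D_0\end{pmatrix},\qquad \mathscr A(D)=\begin{pmatrix}-\widetilde D_0& I_{4s-a}\end{pmatrix}. \tag{6}$$
The kernel of $\mathscr A(D)$ is the range of $\widetilde D$. Let $E\in R^{a'\times t}$ have $I_{a'}$ as its first $a'$ columns, and put $\widehat E=(E,\,-E)$. Finally, define
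$$\widehat F^{-}=\begin{pmatrix}F^-&-F^+\\-F^+&F^-\end{pmatrix},\qquad \widehat F^{+}=\begin{pmatrix}F^+&-F^-\\-F^-&F^+\end{pmatrix},$$
$$X(Z)=\begin{pmatrix}\widehat DZ\widehat E-\widehat F^-&0\\0&\widehat F^+-\widehat DZ\widehat E\end{pmatrix}\in R^{4s\times4t}. \tag{7}$$

**Lemma 1.** *Let $A=\mathscr A(D)$, $B=\mathscr A(E^T)^T$, and $C=AX(0)B$. Then $Z\mapsto X(Z)$ is a bijection from the solutions of (5) onto the solutions of (2). An entry of $Z$ with lower bound $0$ appears unchanged in the leading block of $X(Z)$.*

*Proof.* By (7), $X(Z)\ge0$ is equivalent to (5). The leading $a\times a'$ block of $X(Z)$ is $Z$ minus the leading block of $F^-$. This gives injectivity and the last assertion.

With $Q=\widehat DZ\widehat E$ we have
$$X(Z)-X(0)=\begin{pmatrix}Q&0\\-Q&0\end{pmatrix}+\begin{pmatrix}0&0\\Q&-Q\end{pmatrix}.$$
The first term is annihilated by $A$ on the left, and the second by $B$ on the right. Hence $AX(Z)B=C$.

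Conversely, let $X$ solve (2), and partition $Y=X-X(0)$ into blocks $Y_{ij}$ as in (7). Since $AYB=0$,
$$\xi^TY\eta=0\qquad\text{for all }\xi\in\operatorname{range}A^T,\ \eta\in\operatorname{range}B. \tag{8}$$
The range of $A^T$ contains $(g,g)$ for every $g$. It also contains $(h,0)$ and $(0,h)$ whenever $h^T\widehat D=0$, in particular for $h=\mathbf 1$. The range of $B$ contains the analogous vectors.

Take $\xi=(\mathbf 1,0)$ and $\eta=(0,\mathbf 1)$. Then the entries of $Y_{12}=X_{12}\ge0$ sum to zero, so $Y_{12}=0$. In the same way $Y_{21}=0$. Taking $\xi=(g,g)$ and $\eta=(g',g')$ now gives $Y_{22}=-Y_{11}$.

Next take $\xi=(h,0)$ and $\eta=(g',g')$. This shows that the columns of $Y_{11}$ lie in the range of $\widehat D$. Similarly, its rows lie in the row space of $\widehat E$. Thus $Y_{11}=\widehat DZ\widehat E$, where $Z$ is the leading block of $Y_{11}$, and $X=X(Z)$. □

For a graph $H$, let $\Delta_H$ be its signed edge–vertex incidence matrix, and put
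$$D_H=\begin{pmatrix}I\\ \Delta_H\end{pmatrix},\qquad A_H=\mathscr A(D_H).$$

**Lemma 2.** *Let $A_H$ have $n$ columns.*

*(a) The matrix $A_H$ is totally unimodular and has at most three nonzero entries in each row. Its singular values lie between $1$ and a constant depending only on the maximum degree of $H$. The problem $A_Hx=c$, $x\ge0$, is equivalent to a system of bounds on variables and on differences of two variables.*

*(b) Let $D=E^T=D_H$ in Lemma 1, and let $X$ be a $\delta$-solution of (2). Then the leading block $Z$ of $X-X(0)$ is an $O(n^2\delta)$-solution of (5).*

*Proof.* (a) Each row of $\widetilde D_0$ has at most one entry $1$, at most one entry $-1$, and no other nonzero entry. Such a matrix is totally unimodular, and appending an identity preserves this property. We have $A_HA_H^T=I+\widetilde D_0\widetilde D_0^T$, and the absolute row and column sums of $A_H$ are bounded in terms of the degree. The one-sided problem reads $z\ge0$, $\widetilde D_0z+c\ge0$.

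(b) If $\xi=A_H^T\zeta$, then $\zeta$ is a subvector of $\xi$ by (6). So (8) is replaced by
$$|\xi^TY\eta|\le\delta\|\xi\|_1\|\eta\|_1.$$
The entries of $Y_{12}$ and $Y_{21}$ are at least $-\delta$ and have sums $O(n^2\delta)$. Hence each of them is $O(n^2\delta)$.

Write $\widehat D=\binom{I}{\widehat D_0}$. Repeat the rest of the preceding proof with coordinate vectors $g,g'$ and with the rows $h^T$ of $(-\widehat D_0,\ I)$, which satisfy $\|h\|_1\le3$. We obtain $X=X(Z)+O(n^2\delta)$ entrywise, and the assertion follows. □

The rows and columns of $Z$ are now indexed by the vertices of $H$. By choosing $F^\pm$ we can impose any collection of conditions of the following three kinds.

- A *bound* on an entry of $Z$, which may fix its value.
- A *link* $Z_{vw}=Z_{v'w}$ or $Z_{wv}=Z_{wv'}$, where $vv'$ is an edge.
- A *square relation* $Z_{vw}-Z_{vw'}-Z_{v'w}+Z_{v'w'}=0$, where $vv'$ and $ww'$ are edges.

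If the chosen conditions imply $|Z_{vw}|\le R$ for all $v,w$, we give all remaining entries of $D_HZD_H^T$ the redundant bounds $\pm4R$.

## 3. The Representation of a Linear Program

Fix $k\ge6$ and put $\ell=\lceil\sqrt k\,\rceil$. Let $\Gamma$ consist of two cycles $\Gamma_1$ and $\Gamma_2$, of lengths $2\ell$ and $2\ell+2$, with one common vertex $0$.

Let $\Omega=\{0,1\}^k$. A *quartet* is a set of four words with the same first $k-2$ bits. Two words are *close* if they lie in the same quartet, or if one arises from the other by deleting the first bit and appending a last bit.

The graph $H_k$ has vertex set $\Gamma\times\Omega$. Distinct vertices $(\alpha,\sigma)$ and $(\alpha',\sigma')$ are adjacent when $\alpha,\alpha'$ are equal or adjacent and $\sigma,\sigma'$ are close. It has $(4\ell+1)2^k$ vertices and maximum degree at most $23$. Therefore $A_k:=A_{H_k}$ has $n_k$ columns, where
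$$n_k^2=\Theta(k4^k). \tag{9}$$

The matrix $Z$ consists of $\Omega\times\Omega$ blocks indexed by $\Gamma\times\Gamma$. Let $T$ be the block $(0,0)$. It will hold the variables of the linear program.

Identify $\Gamma_1\times\Gamma_2$ with $\mathbb Z_{2\ell}\times\mathbb Z_{2\ell+2}$, and consider the *first staircase*
$$(0,0),\ (1,0),\ (1,1),\ (2,1),\ (2,2),\ \ldots. \tag{10}$$
The points $(j,j)$ have period $2\ell(\ell+1)$, and parity separates them from the points $(j+1,j)$. So (10) visits distinct blocks until it returns to $T$ after
$$J=4\ell(\ell+1)>4k$$
steps. The *second staircase* is defined in the same way in $\Gamma_2\times\Gamma_1$. The two staircases share only the block $T$.

At an odd-numbered step, position $(\sigma,\tau)$ of a block can be linked to position $(\sigma',\tau)$ of the next block whenever $\sigma'$ is close to $\sigma$. At an even-numbered step, it can be linked to $(\sigma,\tau')$ whenever $\tau'$ is close to $\tau$. Thus $O(\sqrt k)$ layers in each factor provide more than $4k$ steps in the product.

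**Lemma 3** (see [9, 10]). *Every permutation of $\{0,1\}^K$ is a composition of $2K-1$ permutations, each of which alters only one coordinate. These coordinates are, in order, $1,2,\ldots,K,\ldots,2,1$. The factors can be found in $O(K2^K)$ operations.*

**Lemma 4.** *For every partition of the positions of $T$, there is a set of links along the first staircase with the following effect. The links can be satisfied if and only if $T$ is constant on each class. In that case they determine every other block of the staircase as a fixed rearrangement of $T$.*

*Proof.* Let $\pi$ be a permutation of $\Omega\times\Omega$ whose cycles are the classes. By Lemma 3, with one identity factor inserted, $\pi$ is a composition of $4k$ permutations that alter, in order, the bits
$$\sigma_1,\tau_1,\ldots,\sigma_k,\tau_k,\ \tau_k,\sigma_k,\ldots,\tau_1,\sigma_1.$$
We apply these permutations to words that are stored in rotated form.

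In each of the first $2k$ steps, the bit to be altered is the first bit of its stored word. We alter it as required and move it to the end. The old and new words are close, so this move is a permitted link. After $2k$ steps both words are in their natural order.

Step $2k+1$ leaves all positions unchanged. In each of the next $2k$ steps, beginning with an even-numbered one, we alter the last bit of the relevant stored word and move it to the front. The remaining steps leave all positions unchanged.

Each step is a bijection of positions, and the composition of all $J$ steps is $\pi$. Link every position to its image at every step. The first $J-1$ steps determine the intermediate blocks. The last step says that $T$ has equal entries at $p$ and $\pi(p)$ for every position $p$. □

A *cell* is the product of two quartets. The block $T$ has $4^{k-2}$ cells. We write $t_{ij}$, $1\le i,j\le4$, for the entries of a given cell.

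**Lemma 5.** *On each cell, independently of the other cells and of Lemma 4, we can impose either*
$$t_{11}=t_{12}+t_{21}-t_{22} \tag{11}$$
*or, for any chosen integer $0\le c<2^k$,*
$$t_{12}=2^kt_{11}-c\,t_{33}. \tag{12}$$
*The auxiliary entries used for (12) are integer linear functions of $t_{11}$ and $t_{33}$.*

*Proof.* Condition (11) is a square relation. For (12), write $c=\sum_{j=1}^kc_j2^{k-j}$ with $c_j\in\{0,1\}$, and put $a_0=t_{11}$ and $z=t_{33}$. We follow the given cell along the second staircase.

Suppose that after $2j-2$ steps its positions $11$ and $33$ hold $a_{j-1}$ and $z$. At step $2j-1$ use the links
$$11\to11,\qquad 11\to21,\qquad 33\to33.$$
If $c_j=1$, add the link $33\to23$. Otherwise fix the new position $23$ at zero. At step $2j$ use the links
$$11\to12,\qquad 21\to21,\qquad 23\to22,\qquad 33\to33.$$
In the block just reached, impose the square relation on rows $1,2$ and columns $1,2$ of the cell. Its position $11$ then holds
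$$a_j=2a_{j-1}-c_jz.$$
After $2k$ steps we have $a_k=2^ka_0-cz$. Carry this value along in position $11$. At the last step, which is even-numbered, link it to position $12$ of $T$. Different cells use disjoint entries. □

We can now describe the construction for an integer matrix $M$.

**Algorithm 6** (a representation of (3)).

*Step 0.* Input $M,b,u$. Choose $k\ge6$ with $L\le k4^{k-3}$.

*Step 1.* For each $M_{ij}\ne0$, let $c_1,\ldots,c_h$ be the digits of $|M_{ij}|$ in base $2^k$, with the leading digit first. Introduce new variables by
$$y_0=0,\qquad y_g=2^ky_{g-1}-c_gx_j\quad(1\le g\le h). \tag{13}$$
Then $y_h=-|M_{ij}|x_j$.

*Step 2.* Form the partial sums of each row of $Mx$, starting from zero. Each new partial sum is the previous one plus or minus a variable $y_h$. This is a relation (11) with one argument equal to zero.

*Step 3.* Give each relation of Steps 1 and 2 its own cell, and impose it by Lemma 5. By Lemma 4, identify all positions of $T$ that hold the same variable. Fix at zero the zero arguments and all entries of $Z$ that have no assigned role.

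*Step 4.* Give one position of $x_j$ the bounds $0$ and $u_j$. Fix the last partial sum of row $i$ at $b_i$. Add redundant bounds elsewhere, and output the matrix $C$ of Lemma 1.

**Theorem 7.** *Let $k\ge6$, let $M$ be an integer matrix of size $L\le k4^{k-3}$, and let $b$ and $u\ge0$ be real. Put $\mu=\max|M_{ij}|$ and $n=n_k$. With $C$ from Algorithm 6, the problem*
$$A_kXA_k^T=C,\qquad X\ge0 \tag{14}$$
*represents $P$. For the least admissible $k$, its order is $O(\sqrt L)$. Moreover, the following hold.*

*(a) If $b$ and $u$ are integer, then $C$ is integer, and the integer solutions of (14) correspond exactly to the integer points of $P$.*

*(b) The matrix $C$ is computed in $O(n^2)$ arithmetic operations, and its entries are $O(N\mu\|u\|_\infty+\|b\|_\infty)$. Replacing $b$ by $b'$ changes each entry by at most $9\|b-b'\|_\infty$.*

*(c) The vector read from a $\delta$-solution of (14) is an $O(\mu n^7\delta)$-solution of (3).*

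*Proof.* We first count the cells. If $N>4^{k-3}$, then $\log_2N>2k-6\ge k$, so $L>k4^{k-3}$, which is excluded. Steps 1 and 2 therefore use at most
$$L/k+2N\le3\cdot4^{k-3}<4^{k-2}$$
cells.

Each new variable is defined by exactly one relation in terms of earlier variables. By Lemmas 4 and 5, the solutions of the conditions in Step 3 are precisely the matrices $Z(x)$, $x\in R^d$, for an injective linear map $Z(\cdot)$ with integer coefficients. The first two instructions of Step 4 say that $x\in P$.

Each value that occurs in (13), or inside the construction of Lemma 5, is zero or has the form $\pm rx_j$. Here $r$ is $1$ or an initial segment of the binary expansion of $|M_{ij}|$. Hence all entries of $Z(x)$ are at most $R=N\mu\|u\|_\infty$ in absolute value when $0\le x\le u$, and the bounds $\pm4R$ are redundant. The chosen position of $x_j$ has lower bound zero. So Lemma 1 gives the representation and (a), and (9) gives the order.

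For (b), the routing costs $O(k4^k)=O(n^2)$ operations. Each entry of $C$ is a signed sum of at most nine entries of $X(0)$. The vector $b$ enters only through the fixed values in Step 4.

For (c), Lemma 2 shows that each condition on $Z$ holds up to $\varepsilon=O(n^2\delta)$. Two positions of the same variable are joined by at most $n^2$ links, so their values differ by at most $n^2\varepsilon$. Choose one position for each variable. Since $2^k\le n$, every relation of Steps 1 and 2 then holds up to $O(n^3\varepsilon)$.

The recursion (13) multiplies this error by at most $\sum_{g<h}2^{kg}\le2\mu$. A row of $M$ has at most $n^2$ nonzero entries. The total error is thus $O(\mu n^5\varepsilon)$. □

The special graph $H_k$ is needed only for the sharp order. Call a graph on $\nu$ vertices an *$\alpha$-expander* if every set $U$ of at most $\nu/2$ vertices has at least $\alpha|U|$ neighbors outside $U$. Krivelevich and Nenadov (see [15]) proved that, for large $\nu$, such a graph contains as a minor every graph with at most $c(\alpha)\nu/\log\nu$ vertices and edges.

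**Corollary 8.** *Fix $\alpha>0$ and a degree bound. There is $c>0$ with the following property. Let $H$ be a sufficiently large $\alpha$-expander obeying the degree bound, and let $A_H$ have $n$ columns. Then every polytope (3) with integer $M$ and $L\le cn^2/\log^2n$ is represented by $A_HXA_H^T=C$, $X\ge0$, for some $C$.*

*Proof.* The graph $H$ has $\Theta(n)$ vertices, and the least admissible $H_k$ has $O(\sqrt L)$ vertices and edges. So $H_k$ is a minor of $H$ when $c$ is small.

Let $V_v$ be the connected vertex set of $H$ that corresponds to the vertex $v$ of $H_k$. Use links to make $Z$ constant on each $V_v\times V_w$, and fix all other entries at zero. Choose one vertex in each $V_v$ and one edge of $H$ for each edge of $H_k$. Every bound, link, and square relation of Algorithm 6 can be imposed on these representatives. Lemma 1 completes the proof. □

Real coefficients cannot be expanded in finitely many digits, so we store them in $A$. The difficulty is that each entry of $A$ acts on a whole row of $X$, while each coefficient should act on one variable. The following lemma lets us keep the products apart.

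**Lemma 9** (see [12]). *For every integer $\rho\ge2$ there is $S\subseteq\{1,\ldots,\rho\}$ with $|S|\ge\rho\exp(-O(\sqrt{\log\rho}))$ such that $e'+e''=2e$, with $e,e',e''\in S$, implies $e=e'=e''$.*

**Theorem 10.** *Every polytope (3) with real data is represented by a problem (2) of order*
$$\sqrt N\exp\big(O(\sqrt{\log N})\big).$$
*One can take $B=A_k^T$, with $k$ depending only on $N$, and all entries of $A$ among the numbers $0$, $\pm1$, $\pm M_{ij}$.*

*Proof.* By Lemma 9, choose $\rho\le\sqrt N\exp(O(\sqrt{\log N}))$ and $S$ with $\rho|S|\ge N$. Assign to the nonzero entries of $M$ distinct pairs $(a,e)\in\{1,\ldots,\rho\}\times S$. Define $W\in R^{\rho\times2\rho}$ by $W_{a,a+e}=M_{ij}$ when $(a,e)$ is assigned to $M_{ij}$. Its other entries are zero.

Let $k\ge6$ be least with $2^k\ge8\rho$. In the upper half of $T$, select disjoint sets of $2\rho$ and $\rho$ rows. Call the resulting submatrices $U$ and $V$, and number their rows and columns from $1$.

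Let $E=D_{H_k}^T$. Obtain $D$ by appending $\rho$ rows to $D_{H_k}$. These rows have the block $I_\rho$ at the vertices that index the rows of $V$, the block $-W$ at those that index the rows of $U$, and zeros elsewhere. All earlier conditions remain available. In addition, every entry of $V-WU$ is an entry of $DZE$.

If $(a,e)$ is assigned to $M_{ij}$, let the position $U_{a+e,\,a+2e}$ hold $x_j$. These positions are distinct. Fix all other entries of $U$ at zero. For the assigned pairs only, impose
$$(V-WU)_{a,\,a+2e}=0. \tag{15}$$
A term $W_{ar}U_{r,a+2e}$ can be nonzero only if both $e'=r-a$ and $e''=a+2e-r$ belong to $S$. Then $e'+e''=2e$, so $r=a+e$. Hence (15) says exactly that
$$V_{a,\,a+2e}=M_{ij}x_j.$$
These positions of $V$ are also distinct. Fix the other entries of $V$ at zero.

This replaces Step 1 of Algorithm 6. The lower half of $T$ has $4^{k-2}/2\ge2\rho^2\ge N$ cells, which suffice for the partial sums. Carry out Steps 2–4 as before. The matrix $Z$ is again an injective linear function of $x$, and the conditions on it say that $x\in P$. Since $x$ is bounded, the unused entries of $DZE$, including those of $V-WU$, can be given redundant finite bounds.

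Lemma 1 now gives a representation of order $O(2^k\sqrt k)=O(\rho\sqrt{\log\rho})$. The form of $A$ and $B$ follows from (6). □

**Example 11.** Take $\rho=2$ and $S=\{1,2\}$. After zero rows and columns are deleted, the product $WU$ is
$$\begin{pmatrix}w_1&w_2&0\\0&w_3&w_4\end{pmatrix}\begin{pmatrix}x_1&0&0&0\\0&x_3&x_2&0\\0&0&0&x_4\end{pmatrix}=\begin{pmatrix}w_1x_1&w_2x_3&w_2x_2&0\\0&w_3x_3&w_3x_2&w_4x_4\end{pmatrix}.$$
Condition (15) selects the four products $w_ix_i$. The two unwanted products are left free.

## 4. Optimality of the Order

The *direction* of a nonempty convex set is the linear space parallel to its affine hull. Both lower bounds rest on the following fact.

**Lemma 12.** *Suppose that (2) represents a nonempty polytope $P$. Then there is a set $\mathscr Z$ of positions such that reading the $d$ chosen entries maps*
$$\mathscr L=\{X\mid AXB=0,\ X_{ij}=0\text{ for }(i,j)\in\mathscr Z\} \tag{16}$$
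*isomorphically onto the direction of $P$.*

*Proof.* Let $\mathscr Z$ consist of the positions at which all solutions vanish. By averaging, some solution is positive at every other position. So $\mathscr L$ is the direction of the solution set. A linear map that is injective on a convex set is injective on its direction. □

**Theorem 13.** *Suppose that one pair $A\in R^{p\times m}$, $B\in R^{n\times q}$ represents every polytope (3) with integer data and size at most $L$. The real matrix $C$ and the positions read may depend on the polytope. Then $mn\ge cL$ for an absolute constant $c>0$.*

*Proof.* We may assume that $L$ is large. Let $g$ be the largest integer with $12g(\lceil\log_2 12g\rceil+2)\le L$. Then $g\log g=\Theta(L)$.

Let $K$ be the sum of $I_g$ and a zero–one matrix with ten ones in each row. The polytope
$$\{(x,y)\mid y=Kx,\ 0\le x\le\mathbf 1,\ 0\le y\le11\cdot\mathbf 1\}$$
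has size at most $L$, and its direction is the graph of $K$. This gives $\binom g{10}^g\ge(g/10)^{10g}$ different directions in $R^{2g}$.

By Lemma 12, the pair $A,B$ produces at most $2^{mn}(mn)^{2g}$ such directions. If $mn>g^2$, there is nothing to prove. Otherwise $2^{mn}g^{4g}\ge(g/10)^{10g}$, and so $mn\ge6g\log_2g-O(g)$. □

When $A$ and $B$ may depend on the polytope, the obstruction is different. The real *subrank* $Q(n)$ of matrix multiplication is the largest $g$ for which there are linear maps $f_1,f_2,f_3:R^g\to R^{n\times n}$ with
$$\operatorname{tr}\big(f_1(v)f_2(x)f_3(\xi)\big)=\sum_{i=1}^gv_ix_i\xi_i. \tag{17}$$
Since $f_1$ must be injective, $Q(n)\le n^2$.

**Theorem 14.** *If every real polytope (3) with $N=2g$ has a representation of order at most $n$, then $g\le Q(2n)$. In particular, $n\ge\sqrt{N/8}$.*

*Proof.* For $w\in(0,1)^g$, consider
$$P_w=\{(x,y)\mid y=w\circ x,\ 0\le x,y\le\mathbf 1\}.$$
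By Lemma 12, there are $A$, $B$, $\mathscr Z$, and a basis $X_1,\ldots,X_g$ of (16) such that the vector read from $X_i$ is $(e_i,w_ie_i)$. Here $e_i$ is the $i$th coordinate vector.

There are finitely many choices for the dimensions, for $\mathscr Z$, and for the positions read. For each choice, the condition on $(w,A,B,X_1,\ldots,X_g)$ is semialgebraic. Hence one choice serves all $w$ in a nonempty open set. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map is $C^1$ outside a set of lower dimension (see [16]). After shrinking the open set, we may therefore assume that $A$, $B$, and the $X_i$ are $C^1$ functions of $w$.

Fix $w$ in this set, and let $(x(X),y(X))$ be the vector read from $X$. On the matrices that vanish on $\mathscr Z$, the functional $\xi^T(y(X)-w\circ x(X))$ is zero whenever $AXB=0$. So there is a matrix $\Lambda(\xi)$, linear in $\xi$, such that
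$$\xi^T\big(y(X)-w\circ x(X)\big)=\operatorname{tr}\big(\Lambda(\xi)AXB\big) \tag{18}$$
for all $X$ that vanish on $\mathscr Z$.

Put $X_x=\sum_ix_iX_i$. Let a dot denote the derivative with respect to $w$ in the direction $v$. From $AX_xB=0$ we get
$$A\dot X_xB=-\dot AX_xB-AX_x\dot B.$$
The matrix $\dot X_x$ vanishes on $\mathscr Z$, and the vector read from it is $(0,v\circ x)$. Substituting it into (18) gives
$$\sum_iv_ix_i\xi_i=-\operatorname{tr}\big(\dot A\,(X_xB)\,\Lambda(\xi)\big)-\operatorname{tr}\big(\dot B^T(AX_x)^T\Lambda(\xi)^T\big).$$
This is (17) with
$$f_1=-\operatorname{diag}(\dot A,\dot B^T),\qquad f_2=\operatorname{diag}\big(X_xB,(AX_x)^T\big),\qquad f_3=\operatorname{diag}(\Lambda,\Lambda^T),$$
where every block is padded with zeros to size $n\times n$. □

**Remark 15.** If Theorem 10 held with order $O(\sqrt N)$, Theorem 14 would give $Q(n)=\Theta(n^2)$. The border subrank, which allows limits in (17), equals $\lceil3n^2/4\rceil$ over the complex numbers (see [14, 17]). For the exact subrank we know of no lower bound of quadratic order.

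## 5. Complexity and Convergence Analysis

We say that (3) *can be solved with exponent $\lambda$* if the following holds for every fixed $\kappa$. Given a feasible instance with integer data of absolute value at most $N^\kappa$, some algorithm finds an $N^{-\kappa}$-solution in time $N^{\lambda+o(1)}$. Time is measured on a random access machine with logarithmic cost. We use the same definition for the family (14), with $n=n_k$ in place of $N$.

**Theorem 16.** *Let $\lambda\ge1$. Problem (14) can be solved with exponent $2\lambda$ if and only if problem (3) can be solved with exponent $\lambda$.*

*Proof.* An instance of (3) with polynomially bounded data has $L=O(N\log N)$. Theorem 7 converts it, in time $N^{1+o(1)}$, into a feasible instance of (14) with $n=N^{1/2+o(1)}$ and polynomially bounded integer $C$. By part (c), only a polynomial factor of accuracy is lost. This proves one direction.

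Conversely, $A_k\otimes A_k$ has between $n^2$ and $9n^2$ nonzero entries, all equal to $\pm1$. By (6), $A_k^T\mathbf 1=\mathbf 1$. Hence the entries of every solution of (14) sum to $\mathbf 1^TC\mathbf 1$, which is an upper bound for each of them. So (14) is itself an instance of (3) with $N=\Theta(n^2)$ and polynomially bounded data. □

**Remark 17.** A worst-case cost of $n^{3+o(1)}$ for (1), comparable to the cost of the equation alone, would solve (3) with exponent $3/2$. Any exponent below $4$ would give an exponent below $2$. The general linear programming methods known to us, such as [18], do not achieve this. Theorem 16 thus compares two problems and is not an unconditional lower bound.

For the method of [4] we do obtain an unconditional bound. Take $D$ and $E$ to be identity matrices in (1). In terms of $X$, Algorithm 8 of [4], with the zero initial matrix used in its experiments, is
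$$X_0=A^+CB^+,\qquad Y_j=[F-X_j]_+,\qquad X_{j+1}=X_j+Y_j-A^+AY_jBB^+. \tag{19}$$
Let $\Pi$ be the orthogonal projection onto $\{X\mid AXB=C\}$. Then $X_0=\Pi(0)$ and $X_{j+1}=\Pi(\max(X_j,F))$. For a solvable problem, let $d_j$ be the distance from $X_j$ to the solution set.

**Theorem 18.** *There are constants $c,c'>0$ such that the following hold for $A=A_k$, $n=n_k$, and all large $k$.*

*(a) For $B=A^T$, there are integer matrices $C,F$ with entries of absolute value $n^{O(1)}$ such that the problem has exactly one solution and $d_j>d_0/2>0$ for all $j\le2^{cn^2}$.*

*(b) For $B=A^T$ and every solvable problem, $d_j\le d_0/2$ for all $j\ge2^{c'n^2}$.*

*(c) For $B=I$ and every solvable problem, $d_j\le d_0/2$ for all $j\ge2n^2$.*

*Proof.* (a) Put $g=4^{k-5}$ and consider
$$x_{i-1}=2^kx_i\quad(1\le i\le g),\qquad x_g=0,\qquad 0\le x\le10n\cdot\mathbf 1. \tag{20}$$
Its size is at most $3g\cdot3k\le k4^{k-3}$, and its only solution is zero. Theorem 7 gives an instance of (14) with an integer right side $C^0$ and a unique solution $X^*$.

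The vector with entries $10n\,2^{-ki}$ solves (20) when the equation $x_g=0$ is changed to
$$x_g=\delta,\qquad \delta=10n\,2^{-kg}.$$
By Theorem 7(b), it corresponds to a matrix $\widetilde X\ge0$ with
$$\|A\widetilde XA^T-C^0\|\le9n\delta,\qquad \|\widetilde X-X^*\|\ge10n.$$

Let $\Pi$ be the projection for the right side $C^0$. The map $\Phi(X)=\Pi([X]_+)$ is nonexpansive. Since the singular values of $A$ are at least $1$,
$$\|\Phi(\widetilde X)-\widetilde X\|=\|\Pi(\widetilde X)-\widetilde X\|\le9n\delta.$$
Let $K$ be a nearest integer matrix to $\widetilde X$, so that $\|K-\widetilde X\|\le n/2$. Put $X_0'=\Pi(K)$ and $X_{j+1}'=\Phi(X_j')$. By induction,
$$\|X_j'-\widetilde X\|\le n/2+9n(j+1)\delta.$$
The right side is at most $n$ as long as $j+1\le2^{kg}/(180n)$. In this range, $\|X_0'-X^*\|\ge9n$ and
$$\|X_j'-X^*\|\ge\|X_0'-X^*\|-2n\ge\tfrac79\|X_0'-X^*\|.$$

Now take $C=C^0-AKA^T$ and $F=-K$. These are integer matrices with entries of absolute value $n^{O(1)}$, and their iterates (19) are $X_j'-K$. Finally, $kg=\Theta(n^2)$ by (9).

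(b), (c) We use the standard argument based on Hoffman's error bound (see [19, 20]). Write the equation as an integer linear system in $\nu$ unknowns whose minors are at most $\Delta$ in absolute value.

Let $X$ satisfy the equation, and let $X^*$ be a solution nearest to $X$ in the entrywise $1$-norm. The difference $X^*-X$ is a sum of kernel vectors of minimal support whose signs agree with its own. Each summand is positive at some position where $X^*=F$. Otherwise a small multiple of it could be subtracted from $X^*$, giving a nearer solution. By Cramer's rule, the ratio of two nonzero entries of a summand is at most $\Delta$ in absolute value. Hence, in entrywise norms,
$$\|X^*-X\|_\infty\le\Delta\|[F-X]_+\|_1.$$
It follows that $d_j\le\nu\Delta\|Y_j\|$.

Every solution is fixed by both projections in (19). Therefore
$$d_{j+1}^2\le d_j^2-\|Y_j\|^2\le\big(1-(\nu\Delta)^{-2}\big)d_j^2. \tag{21}$$
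The rows of $A\otimes A$ have Euclidean length at most $3$, so Hadamard's inequality gives $\Delta\le3^{n^2}$. With $\nu=n^2$, this proves (b).

For $B=I$, the columns of $X$ are independent problems with $\nu=n$, and $\Delta=1$ by Lemma 2. Applying (21) to each column proves (c). □

## 6. Conclusion

The condition $X\ge0$ allows an equation $AXB=C$ of order $n$ to express every polytope (3) with up to $n^{2-o(1)}$ nonzero real coefficients. A single totally unimodular pair expresses every such polytope whose integer matrix has at most $cn^2$ bits, and no fixed pair does better by more than a constant factor. For this pair, with polynomially bounded data and inverse-polynomial accuracy, the matrix problem is as hard as sparse linear programming with $n^2$ nonzero entries. These are worst-case results, and they do not exclude fast convergence for particular right sides. It remains open whether the factor $\exp(O(\sqrt{\log N}))$ in Theorem 10 can be removed.

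## References

[1] R. Penrose, "A generalized inverse for matrices," *Proceedings of the Cambridge Philosophical Society*, vol. 51, pp. 406–413, 1955.

[2] Z.-Y. Peng, L. Wang, and J.-J. Peng, "The solutions of matrix equation $AX=B$ over a matrix inequality constraint," *SIAM Journal on Matrix Analysis and Applications*, vol. 33, no. 2, pp. 554–568, 2012.

[3] J. F. Li, Z. Y. Peng, and J. J. Peng, "Bisymmetric solution of the matrix equation $AX=B$ under a matrix inequality constraint," *Mathematica Numerica Sinica*, vol. 35, no. 2, pp. 137–150, 2013 (Chinese).

[4] N. Huang and C. Ma, "The iteration solution of matrix equation $AXB=C$ subject to a linear matrix inequality constraint," *Abstract and Applied Analysis*, vol. 2014, Article ID 705830, 2014.

[5] S. Diamond and S. Boyd, "Matrix-free convex optimization modeling," arXiv:1506.00760, 2015, Section 6.3.

[6] A. Itai, "Two-commodity flow," *Journal of the ACM*, vol. 25, no. 4, pp. 596–611, 1978.

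[7] M. Ding, R. Kyng, and P. Zhang, "Two-commodity flow is as hard as linear programming," in *Proceedings of the 49th International Colloquium on Automata, Languages, and Programming*, 2022.

[8] J. A. De Loera and S. Onn, "All linear and integer programs are slim 3-way transportation programs," *SIAM Journal on Optimization*, vol. 17, no. 3, pp. 806–821, 2006.

[9] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, New York, 1965.

[10] A. Waksman, "A permutation network," *Journal of the ACM*, vol. 15, no. 1, pp. 159–163, 1968.

[11] L. G. Valiant, "Universal circuits (preliminary report)," in *Proceedings of the 8th ACM Symposium on Theory of Computing*, pp. 196–203, 1976.

[12] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proceedings of the National Academy of Sciences*, vol. 32, pp. 331–332, 1946.

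[13] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," in *Combinatorics (Keszthely, 1976)*, vol. II, pp. 939–945, North-Holland, 1978.

[14] V. Strassen, "Relative bilinear complexity and matrix multiplication," *Journal für die reine und angewandte Mathematik*, vol. 375/376, pp. 406–443, 1987.

[15] M. Krivelevich, "Expanders – how to find them, and what to find in them," in *Surveys in Combinatorics 2019*, pp. 115–142, Cambridge University Press, 2019.

[16] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[17] S. Kopparty, G. Moshkovitz, and J. Zuiddam, "Geometric rank of tensors and subrank of matrix multiplication," *Discrete Analysis*, 2023.

[18] M. B. Cohen, Y. T. Lee, and Z. Song, "Solving linear programs in the current matrix multiplication time," *Journal of the ACM*, vol. 68, no. 1, 2021.

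[19] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 263–265, 1952.

[20] F. Ekbatani, B. Natura, and L. A. Végh, "Circuit imbalance measures and linear programming," in *Surveys in Combinatorics 2022*, Cambridge University Press, 2022.
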